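# Existence of an Epidemic Threshold for SIS Spreading Processes in Random Networks with Non-Markovian Transmission and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markovian susceptible-infected-susceptible (SIS) model on a sparse random network has a positive epidemic threshold exactly when the degree distribution has an exponential tail. We find the corresponding criterion when transmission and recovery times have arbitrary phase-type distributions. Let $\alpha$ be the least number of phases that a transmission must pass through, and let $D$ be the degree. On supercritical Galton–Watson trees and configuration models with finite mean degree, the threshold is positive if and only if $E\exp\{cD^{1/\alpha}(\log(D+2))^{1-1/\alpha}\}<\infty$ for some $c>0$. In that case, sufficiently slow transmission clears a network of $n$ nodes within time $n^{\varepsilon}$, for any prescribed $\varepsilon>0$. Otherwise the infection lasts exponentially long at every transmission speed. The criterion does not involve the recovery distribution. For $\alpha\ge2$, it yields a threshold on networks where the Markovian model has none.

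## I. Introduction

The most basic question about a spreading process on a network is whether slowing transmission can eradicate it. For the Markovian SIS model on sparse random networks, the answer is known. Chatterjee and Durrett [1] showed that the epidemic threshold vanishes for power-law degrees. Huang and Durrett [2] and Bhamidi, Nam, Nguyen, and Sly [3] then showed that it is positive exactly when the degree distribution has an exponential tail; see also [4]. The reason is that a hub of degree $k$ retains the infection for a time exponential in $k$.

Real transmission and recovery times are often far from exponential, and simulations show that their shape can move the threshold substantially [5]. The authors of [6] derived a mean-field condition for extinction: the spectral radius of the network, multiplied by the mean number of infection attempts per edge and infectious period, should be less than one. The authors of [7] argued that, with exponential recovery, the non-Markovian steady state is that of a Markovian model with an effective rate. Ogura and Preciado [8] introduced the generalized networked SIS (GeNeSIS) model with phase-type times and proved a spectral bound on its decay rate. Their bound certifies extinction under the same condition as in [6].

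The spectral radius is at least the square root of the maximum degree. Hence, when degrees are unbounded, these conditions fail on large networks at every fixed transmission speed, and they cannot decide whether a threshold exists. To our knowledge, the rigorous results on related models do not decide it either. The renewal contact process [9] has clocks that are not restarted by infection. The models in [10] weaken hubs through degree-dependent rates. For the SIRS model, recent work proves long survival on power-law networks [11], [12].

In this paper, we give a necessary and sufficient condition for the GeNeSIS model to have a positive threshold on Galton–Watson trees and configuration models. It covers all phase-type distributions and, more generally, all distributions obeying the hazard bounds of Assumption III.2. If the transmission density behaves like $t^{\alpha-1}$ near zero, the condition is an exponential moment of
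$$h(D),\qquad h(k)=k^{1/\alpha}\bigl(\log(k+2)\bigr)^{1-1/\alpha}. \tag{1}$$
The case $\alpha=1$ contains the Markovian criterion of [2], [3].

The function $h$ comes from a mechanism that Markovian models lack. Every reinfection of a hub restarts its transmission clocks. If the hub recovers $m$ times per unit time, which has probability $e^{-O(m\log m)}$, it makes only about $km^{1-\alpha}$ infection attempts, however quickly it is reinfected. Balancing $m\log m$ against $km^{1-\alpha}$ gives $h(k)$.

The main difficulty is to prove extinction. We borrow from [3] the idea of a recursion with a permanently infected parent. The first-moment recursion of [3] does not suffice, because a hub must stay quiet until the infections around it have ended, and so their tails matter. We derive instead a recursion for high moments that is affine in each neighbor and holds on every finite graph.

This paper is organized as follows. Section II collects probabilistic tools. Section III describes the model and states the criterion. Section IV gives a graphical representation, which is used to prove extinction in Section V and survival in Section VI.

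## II. Mathematical Preliminaries

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $H-v$ for the graph $H$ with node $v$ deleted. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. The interval $(j-1,j]$ is called *slot* $j$.

All dynamics will be driven by independent, time-stationary Poisson processes. Their points are of two kinds: infection points (arrows and inputs) and recovery points (marks). A function is *increasing* if it does not decrease when infection points are added or recovery points are removed. By the Harris inequality [13, Thm. 20.4], decreasing events are positively correlated.

We use the following standard fact on oriented percolation. It follows from the domination theorem of [14] and the contour argument of [15]; see also [16].

**Lemma II.1.** *There exist $\eta,c>0$ with the following property. Let $I=\{1,\dots,J\}$ or $I=\mathbb N$, and let $(\mathcal F_j)_{j\ge0}$ be a filtration. Each pair $(i,j)$ with $i\in I$ is open or closed, as determined by $\mathcal F_{j+1}$. Given $\mathcal F_j$, suppose that each $(i,j)$ is open with probability at least $1-\eta$, and that sets of indices $i$ at distance at least $3$ have independent states. Let $A_{j+1}$ consist of the elements of $I$ within distance $1$ of some $i\in A_j$ with $(i,j)$ open.*

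1. *If $I=\mathbb N$ and $A_0=\{1\}$, then with positive probability $A_j\neq\emptyset$ for all $j$.*
2. *If $A_0=I=\{1,\dots,J\}$, then $P(A_{\lceil e^{cJ}\rceil}\ne\emptyset)\to1$ as $J\to\infty$.*

In the next definition, $\sigma_j$ should be thought of as the time by which everything created in slot $j$ has died.

**Definition II.2.** A *clearing process* is a sequence of random integers $\sigma_j\ge j$, $j\in\mathbb Z$, such that:

- $\sigma_j-j$ is a fixed increasing function of the Poisson points shifted in time by $j$;
- the event $\{\sigma_j\le n\}$ depends only on slots $j,\dots,n$;
- the *gap* $T=\min\{n\ge1:\sigma_j\le n\text{ for }1\le j\le n\}$ has all moments finite, and $P(T=1)>0$.

An integer $n$ is *clear* if $\sigma_j\le n$ for all $j\le n$. We let $\pi=P(0\text{ is clear})$, and we let $W$ be the first clear time in $\{1,2,\dots\}$.

The integers $n\ge0$ such that $\sigma_j\le n$ for $1\le j\le n$ form a renewal process with steps distributed as $T$. Its renewal sequence $a_n$ decreases to $\pi$, so $\pi=1/E[T]$. Decomposing according to the last clear time before $1$ gives $P(W=n)=\pi P(T\ge n)$. Hence, for $q\ge2$ and integers $s\ge1$,
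$$\frac{\pi}{q}E[T^q]\le E[W^{q-1}]\le\pi E[T^q],\qquad P(W\le s)=\frac{E[T\wedge s]}{E[T]}. \tag{2}$$
Also, $\pi=\sum_{j=1}^nP(W=j)a_{n-j}$ for $n\ge1$, that is, $E[z^W]\sum_na_nz^n=\pi z/(1-z)$. Letting $z\uparrow1$ gives
$$\sum_{n\ge0}(a_n-\pi)=\pi(E[W]-1). \tag{3}$$

The following lemma bounds the time needed for several clearing processes to be clear at once. They need not be independent.

**Lemma II.3.** *Let $\sigma^1,\dots,\sigma^k$ and $\sigma=\max_i\sigma^i$ be clearing processes, with gaps $T_1,\dots,T_k$ and $T$. Let $\pi_{-i}$ be the probability that $0$ is clear for all $\sigma^l$ with $l\ne i$. For $q\ge2$, there is $C_q$ depending only on $q$ such that*
$$E[T^q]\le C_qk^q\sum_{i=1}^k\pi_{-i}^{-q}E[T_i^q].$$

*Proof.* Quantities with index $i$ refer to $\sigma^i$. Put $\rho_i=\pi_i/\pi\ge1$. The Harris inequality gives $\pi\ge\pi_i\pi_{-i}$, so $\rho_i\le1/\pi_{-i}$.

The difference $a_n-\pi$ is the probability that $\sigma_j\le n$ for all $1\le j\le n$ while $\sigma_j>n$ for some $j\le0$. If this happens for $\sigma$, it happens for some $\sigma^i$. Summing over $n$ and using (3), we obtain
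$$E[W]\le\sum_i\rho_iE[W_i]. \tag{4}$$

We pass to higher moments by an argument of Hoffmann-Jørgensen type [17]. Let $t\ge1$ be an integer. Suppose that $W>3t$ and that each $\sigma^i$ has a clear time in $(t,2t]$. Then $\sigma_j\le2t$ for all $j\le t$, so for every $n\in(2t,3t]$ there is $j\in(t,n]$ with $\sigma_j>n$. This last event has probability at most $P(W>t)$. It depends only on slots after $t$, so it is independent of $\{W>t\}$. Therefore
$$P(W>3t)\le P(W>t)^2+\sum_iP(W_i>t),$$
and by rounding down the inequality holds for all real $t\ge0$.

Put $p=q-1$ and $t_0=2\cdot3^pE[W]$, so that $P(W>t)\le3^{-p}/2$ for $t\ge t_0$. Integrating against $pt^{p-1}dt$ gives
$$\tfrac12\,3^{-p}E[W^p]\le t_0^p+\sum_iE[W_i^p].$$
With (4) and Jensen's inequality, $E[W^p]\le Ck^p\sum_i\rho_i^pE[W_i^p]$, where $C$ depends only on $q$. Now (2) yields $E[T^q]\le qCk^p\sum_i\rho_i^qE[T_i^q]$. ∎

## III. SIS Model with General Transmission and Recovery Times

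### A. Generalized Networked SIS Model

We use the model of [8], with a parameter $\beta>0$ for the speed of transmission. Let $\tau$ and $R$ be positive random variables.

**Definition III.1.** Each node of an undirected graph is susceptible or infected. A node that becomes infected stays infected for a time distributed as $R$. During this period, it attempts to infect each neighbor at the epochs of a renewal process that starts at the moment of infection and has steps distributed as $\tau/\beta$. An attempt infects a susceptible neighbor and has no effect on an infected one. All these times are independent. The initially infected nodes become infected at time $0$. The *extinction time* $\Theta$ is the first time at which no node is infected.

The usual monotone coupling is not available, since an early infection can block a later one. We say that the model has a *positive threshold* if it dies out for all sufficiently small $\beta$, in the sense of part (a) of the theorems below.

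### B. Transmission and Recovery Times

Let $g_{\mathrm T}$ and $g_{\mathrm R}$ be the hazard rates of $\tau$ and $R$.

**Assumption III.2.** There exist $\alpha\ge1$, $r\ge0$, and $c_0,C_0>0$ such that, for all $t>0$,
$$c_0(t\wedge1)^{\alpha-1}\le g_{\mathrm T}(t)\le C_0(t\wedge1)^{\alpha-1},\qquad c_0(t\wedge1)^r\le g_{\mathrm R}(t)\le C_0 .$$

Gamma distributions of shape at least one satisfy the assumption, with $\alpha$ equal to the shape of $\tau$. So do all the distributions allowed in [8].

**Lemma III.3.** *If $\tau$ and $R$ are of phase type, then Assumption III.2 holds. The exponent $\alpha$ is the least number of transient phases on a possible route of $\tau$ from its initial phase to absorption.*

*Proof.* Let $\phi$, $Q$, and $b$ be the initial distribution, the transient generator, and the vector of absorption rates of $\tau$. Its density is $\phi^\top e^{Qt}b$. Write $Q=Q_+-\theta I$ with $Q_+\ge0$. Then $\phi^\top Q_+^jb$ vanishes for $j<\alpha-1$ and is positive for $j=\alpha-1$. Thus the density is positive on $(0,\infty)$ and asymptotic to a multiple of $t^{\alpha-1}$ at zero.

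The hazard rate is an average of the entries of $b$, so it is bounded. All entries of $e^Qb$ are positive, and for $t\ge1$ the density is at least their minimum times $P(\tau>t-1)$. Hence the hazard rate is bounded below on $[1,\infty)$. The same argument applies to $R$. ∎

### C. Threshold Criterion

Let $D$ be a nonnegative integer random variable with finite mean. With $h$ as in (1), consider the condition
$$E\bigl[e^{ch(D)}\bigr]<\infty\quad\text{for some }c>0. \tag{H}$$

**Theorem III.4.** *Let Assumption III.2 hold. Consider a Galton–Watson tree with offspring distribution $D$, where $1<E[D]<\infty$, and let only the root be infected initially.*

*(a) If (H) holds, then for every $q>0$ there is $\beta_0>0$ such that $E[\Theta^q]<\infty$ for all $\beta\le\beta_0$. The expectation includes the tree.*

*(b) If (H) fails, then for every $\beta>0$ and almost every infinite realization of the tree, $\Theta=\infty$ with positive probability.*

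The *configuration model* $G_n$ is built as follows. Nodes $x=1,\dots,n$ receive independent numbers $d_x$ of half-edges distributed as $D$, with one added to $d_n$ if the sum is odd. The half-edges are paired uniformly at random. Loops are deleted and parallel edges are merged.

**Theorem III.5.** *Let Assumption III.2 hold, and suppose that $E[D]<\infty$ and $0<E[D(D-2)]\le\infty$. Let all nodes of $G_n$ be infected initially.*

*(a) If (H) holds, then for every $\varepsilon>0$ there is $\beta_0>0$ such that, for each fixed $\beta\le\beta_0$, we have $\Theta\le n^\varepsilon$ whp.*

*(b) If (H) fails, then for every $\beta>0$ there is $c>0$ such that $\Theta\ge e^{cn}$ whp.*

Part (a) of each theorem does not use the lower bound on $g_{\mathrm T}$. Before turning to the proofs, we record some consequences for both network models.

**Corollary III.6.** *Let $R$ be of phase type.*

1. *Let $\tau$ be of phase type and $P(D\ge k)=\exp(-k^{a+o(1)})$. The threshold is positive if $a>1/\alpha$ and zero if $a<1/\alpha$.*
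2. *If $\tau$ is of phase type and $D$ has a power-law tail, the threshold is zero.*
3. *If $\tau$ is log-normal and $E[e^{D^a}]<\infty$ for some $a>0$, the threshold is positive.*

*Proof.* The first two items follow by checking (H). A log-normal hazard rate obeys the upper bound of Assumption III.2 for every $\alpha$, so for the third item we take $\alpha>1/a\vee1$. ∎

**Remark III.7.** Take $P(D\ge k)=\exp(-k^{2/3})$ and exponential recovery. With two-phase Erlang transmission and small $\beta$, the network $G_n$ is cleared within time $n^\varepsilon$. On the same network, the Markovian model survives exponentially long at every positive rate. So no fixed effective Markovian rate reproduces the dynamics, and the equivalence proposed in [7] does not extend to the existence of a threshold.

Mixing the Erlang distribution with an arbitrarily small exponential component changes $\alpha$ to $1$ and destroys the threshold. Thus even a very accurate phase-type fit can give the wrong answer on large networks if it misses the behavior at short times.

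## IV. Graphical Representation

Changing the unit of time and multiplying $\beta$ by a constant, we may assume that $c_0\le C_0=1$.

Attach to each node a Poisson process of *marks* $(t,y)\in\mathbb R\times[0,1]$ with intensity $1$. Attach to each directed edge a Poisson process of *arrows* $(t,y)\in\mathbb R\times[0,1]$ with intensity $\beta$. The dynamics are defined by two rules.

- A node that has been infected for a time $a$ recovers at a mark $(t,y)$ if $y\le g_{\mathrm R}(a)$.
- An arrow $(t,y)$ out of an infected node is an attempt if $y\le g_{\mathrm T}(\beta b)$. Here the *clock* $b$ is the time since the later of the node's current infection and its last attempt along that edge.

This is the thinning construction of the model in Definition III.1. It is well defined on the Galton–Watson tree. Indeed, the expected number of descending paths of length $j$ from the root that carry arrows at increasing times in $[0,t]$ is $(\beta tE[D])^j/j!$, so only finitely many nodes are reached by time $t$.

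### A. Upper Bound

An *episode* $(x,s)$ is a hypothetical infection of $x$ starting at time $s$. It is *killed* by a mark $(t,y)$ of $x$ if $t>s$ and $y\le g_{\mathrm R}(t-s)$. It is *alive* from time $s$ until it is first killed.

A *lineage* in a graph $H$ is a finite sequence of episodes $(x_0,s_0),\dots,(x_j,s_j)$ at nodes of $H$, with $s_0<\dots<s_j$, such that for each $i<j$:

- the episode $(x_i,s_i)$ is alive at time $s_{i+1}$;
- there is an arrow $(s_{i+1},y)$ from $x_i$ to $x_{i+1}$ with $y\le((s_{i+1}-s_i)\wedge1)^{\alpha-1}$.

A lineage is alive when its last episode is. The *progeny* of $(v,s)$ in $H$ is alive at time $t$ if some lineage in $H$ starting from $(v,s)$ is alive at $t$. This is an increasing event. By truncating the lineage, it implies that the progeny is alive throughout $[s,t]$. Let $L(H,v)$ be the lifetime of the progeny of $(v,0)$.

**Lemma IV.1.** *If $\beta\le1$, then $\Theta\le\max_vL(G,v)$, where $G$ is the network and $v$ ranges over the initially infected nodes.*

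*Proof.* A clock never exceeds the age $a$ of the infection, so every attempt satisfies $y\le(a\wedge1)^{\alpha-1}$. Tracing an actual infection back to time $0$ therefore produces a lineage. ∎

### B. Lower Bound

The next lemma holds whatever the states of the other nodes. Set $c_1=c_0(\beta\wedge1)^{\alpha-1}$, so that $g_{\mathrm T}(\beta b)\ge c_1(b\wedge1)^{\alpha-1}$.

**Lemma IV.2.** *Let $x$ be infected throughout an interval of length $w\le1$. Suppose that its second half contains an arrow from $x$ to $x'$ with $y\le c_1(w/2)^{\alpha-1}$. Then $x$ attempts to infect $x'$ during the interval.*

*Proof.* If there is no attempt in the interval before this arrow, the clock at the arrow is at least $w/2$. ∎

## V. Extinction Analysis

In this section $\beta\le1$ and $q\ge2\alpha$. The letter $C$ denotes constants that depend only on $q,\alpha,r,c_0$.

Let $H$ be a finite graph and $v$ a node of $H$. Add an independent rate-$\beta$ Poisson process of *inputs*, each of which starts an episode at $v$. Let $\sigma_j$ be the least integer $n\ge j$ such that no input in slot $j$ has progeny in $H$ alive at time $n$.

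This is a clearing process. Indeed, with positive probability a slot has no arrows or inputs, and each node has a mark in its second half that kills all older episodes. So the gap has a geometric tail. The same argument applies to all clearing processes used below.

Write $T(H,v)$ for the gap, and define
$$M(H,v)=E\bigl[T(H,v)^q\,;\,T(H,v)>1\bigr].$$
By considering the first input in slot $1$, we get $P(T(H,v)>n)\ge(\beta/2)P(L(H,v)>n)$ for integers $n\ge1$. Therefore
$$\beta E\bigl[\lceil L(H,v)\rceil^q\bigr]\le\beta+2M(H,v). \tag{5}$$

### A. A Recursion for Arbitrary Networks

**Theorem V.1.** *For every $c>0$ there exist $K\ge1$ and $\beta_1>0$ with the following property. For all $\beta\le\beta_1$, all finite graphs $H$, all nodes $v$, and all integers $k\ge1\vee\deg_Hv$,*
$$M(H,v)\le\beta Ke^{ch(k)}\prod_{u\sim v}\Bigl(1+K\frac{h(k)}{k}M(H-v,u)\Bigr).$$

The factor $h(k)/k$ is the essential gain: the $k$ neighbors of a hub together carry a weight of order $h(k)$. We prepare the proof with two lemmas. Fix $H$, $v$, and $k$, and abbreviate $M_u=M(H-v,u)$ and $L_u=L(H-v,u)$.

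An arrow $(t,y)$ out of $v$ in slot $j$ is *admissible* if there is $s<t$ such that $y\le((t-s)\wedge1)^{\alpha-1}$ and no mark in $(j-1,t]$ kills $(v,s)$. Admissibility depends only on slot $j$ and is preserved when marks are removed. Every arrow out of $v$ that is used by a lineage is admissible.

For each neighbor $u$ of $v$ we define two clearing processes in $H-v$.

- The *full* process takes all arrows from $v$ to $u$ as inputs. Its gap is distributed as $T(H-v,u)$.
- The *reduced* process takes only the admissible ones. Its gap is no larger.

A mark is *$m$-strong* if $y\le c_0m^{-r}$. Such a mark kills every episode of age at least $1/m$ at its node. A slot is *$m$-calm* if $v$ has an $m$-strong mark in each of the $m$ equal subintervals of the slot, and also in its initial interval of length $m^{-\alpha}$. By independence,
$$P(\text{a slot is }m\text{-calm})\ge(c_0m^{-r-\alpha}/2)^m\ge e^{-Cm\log(2m)}. \tag{6}$$

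Consider a time in an $m$-calm slot beyond the initial interval. The slot contains an $m$-strong mark at most $2/m$ earlier, so any episode that it has not killed has age at most $3/m$. Hence the admissible arrows along each edge lie in a deterministic subset of $\text{slot}\times[0,1]$ whose area is at most
$$m^{-\alpha}+(3/m)^{\alpha-1}\le3^\alpha m^{1-\alpha}. \tag{7}$$

Now fix an integer $m\ge2$ and put $\delta=m^{1-\alpha}$.

**Lemma V.2.** *Let $U$ be a set of neighbors of $v$. Let $\pi_U$ be the probability that $0$ is clear for the reduced processes of all $u\in U$. Then*
$$\pi_U^{-q}\le e^{Cm\log m}\prod_{u\in U}\bigl(1+C\delta(\beta+M_u)\bigr).$$

*Proof.* Let $s=\lfloor\delta^{-1/(q-1)}\rfloor$, so that $1\le s\le m$. Let $\mathcal Q$ be the event that $(-j,-j+1]$ is $\lceil m/j^2\rceil$-calm for $j=1,\dots,s$. Since $\sum_{j\le s}\lceil m/j^2\rceil\le3m$, inequality (6) gives $P(\mathcal Q)\ge e^{-Cm\log m}$.

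On $\mathcal Q$, the admissible arrows up to time $0$ lie in a deterministic set $\Gamma$, which contains the whole strip before time $-s$. Let $\gamma_j$ be its area over $(-j,-j+1]$. For $j\le s$, inequality (7) gives $\gamma_j\le3^\alpha\delta j^{2\alpha-2}\le3^\alpha\delta j^{q-2}$. For $j>s$, we have $\gamma_j=1\le\delta j^{q-1}$. Thus
$$\gamma_j\le3^\alpha\delta j^{q-1}\quad(j\ge1),\qquad\sum_{j\le s}\gamma_j\le3^\alpha. \tag{8}$$

Let $p_u$ be the probability that no arrow from $v$ to $u$ in $\Gamma$ has progeny in $H-v$ alive at time $0$. These events are decreasing and do not involve the marks of $v$. By the Harris inequality, $\pi_U\ge P(\mathcal Q)\prod_{u\in U}p_u$. We bound $p_u$ in two ways.

First, a union bound together with (8) and (5) gives
$$1-p_u\le\beta\sum_{j\ge1}\gamma_jP(L_u>j-1)\le3^\alpha\delta\beta E\bigl[\lceil L_u\rceil^q\bigr]\le\xi,\qquad\xi:=3^\alpha\delta(\beta+2M_u).$$
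If $\xi\le1/2$, it follows that $p_u^{-q}\le1+C\xi$.

Second, let $T$ and $W$ refer to the full process of $u$. By (8), with probability at least $e^{-3^\alpha}$ there is no arrow to $u$ in $\Gamma$ after time $-s$. Independently, with probability at least $P(W\le s)$, the progeny of all earlier arrows is dead at time $0$. So $p_u\ge e^{-3^\alpha}P(W\le s)$.

Write $z=P(T>s)$. Hölder's inequality gives $E[T;T>s]\le M_u^{1/q}z^{1-1/q}$, while $E[T\wedge s]\ge1\vee sz\ge(sz)^{1-1/q}$. Hence, by (2),
$$\frac1{P(W\le s)}\le1+\frac{E[T;T>s]}{E[T\wedge s]}\le1+(M_us^{1-q})^{1/q}.$$
Since $s^{1-q}\le2^{q-1}\delta$, we obtain $p_u^{-q}\le C(1+\delta M_u)$. If $\xi>1/2$, this is at most $C\xi$.

In both cases $p_u^{-q}\le1+C\xi$, which proves the lemma. ∎

**Lemma V.3.** *For all $\beta\le1$ and all integers $m\ge2$,*
$$M(H,v)\le\beta k^{q+1}\exp\bigl(Cm\log m+C\beta k\delta\bigr)\prod_{u\sim v}(1+C\delta M_u).$$

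*Proof.* Consider the maximum of the reduced processes, counting only slots $1,2,\dots$. Let $0=\zeta_0<\zeta_1<\cdots$ be its renewal times and $T_*$ its gap. If $v$ is isolated, take $\zeta_i=i$.

Call a slot *clean* if it is $m$-calm and contains neither an admissible arrow nor an input at $v$. By (6) and (7), this has probability
$$p_0\ge\exp(-Cm\log m-3^\alpha\beta k\delta).$$
Let $I$ be the least $i\ge1$ such that slot $\zeta_i+1$ is clean. We claim that $T(H,v)\le n$, where $n=\zeta_I+1$.

Consider a lineage that starts from an input after time $0$. Suppose that it has an episode at a node other than $v$ that is alive at some time in $[n-1,n]$. The last preceding arrow out of $v$ is admissible, so it lies in a slot before $n$. Its progeny in $H-v$ is then alive at time $n-1=\zeta_I$, which is impossible. So there is no such episode, and consequently no lineage starts an episode at $v$ in slot $n$. Older episodes at $v$ are killed by the last $m$-strong mark of the slot. This proves the claim.

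Next, $\zeta_I\le\sum_{i\ge1}(\zeta_i-\zeta_{i-1})\mathbf 1\{I\ge i-1\}$. For $i\ge2$, the event $\{I\ge i-1\}$ has probability $(1-p_0)^{i-2}$. It is determined by the slots up to $\zeta_{i-1}$, so it is independent of $\zeta_i-\zeta_{i-1}$. Minkowski's inequality gives
$$\|\zeta_I\|_q\le(1+q/p_0)\|T_*\|_q .$$
The event $T(H,v)>1$ requires an input in slot $1$. This has probability at most $\beta$ and is independent of $\zeta_I$. Hence
$$M(H,v)\le C\beta p_0^{-q}E[T_*^q].$$

This finishes the proof if $v$ is isolated. Otherwise, Lemmas II.3 and V.2 give
$$E[T_*^q]\le k^qe^{Cm\log m}\sum_{u\sim v}(1+M_u)\prod_{u'\sim v,\ u'\ne u}\bigl(1+C\delta(\beta+M_{u'})\bigr).$$
It remains to use $1+M_u\le m^{\alpha-1}(1+\delta M_u)$ and $1+C\delta(\beta+M)\le e^{C\delta\beta}(1+C\delta M)$. ∎

*Proof of Theorem V.1.* Apply Lemma V.3 with
$$m=2\vee\bigl\lceil\varepsilon\,(k/\log(k+2))^{1/\alpha}\bigr\rceil .$$
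Then $\delta\le\varepsilon^{1-\alpha}h(k)/k$ for all $k$, and $m\log m\le2\varepsilon h(k)$ for large $k$. Choose $\varepsilon$ with $2C\varepsilon\le c/3$, and then $\beta_1\le1$ with $C\beta_1\varepsilon^{1-\alpha}\le c/3$. Since $k^{q+1}=O(e^{ch(k)/3})$, a sufficiently large $K$ works. ∎

### B. Galton–Watson Trees

*Proof of Theorem III.4(a).* We may assume $q\ge2\alpha$. Choose $c$ such that $B=E[e^{2ch(D\vee1)}]$ is finite, and take $K$ from Theorem V.1. Let $H_\ell$ be the tree truncated at depth $\ell$, with root $o$. Let $y_\ell$ be the mean of $M(H_\ell,o)$, and put $y_{-1}=0$. The subtrees of the root are independent, so
$$y_\ell\le\beta K\,E\bigl[e^{(c+Ky_{\ell-1})h(D\vee1)}\bigr].$$
If $\beta\le\beta_1$ and $\beta KB\le c/K$, induction gives $y_\ell\le\beta KB$ for all $\ell$. By (5), the mean of $L(H_\ell,o)^q$ is at most $1+2KB$. Lineages are finite, so $L(H_\ell,o)$ increases to the lifetime in the whole tree. Monotone convergence and Lemma IV.1 complete the proof. ∎

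### C. Configuration Models

Here we unfold the recursion along self-avoiding paths, as in Godsil's path tree [18].

*Proof of Theorem III.5(a).* Take $q\ge2\alpha\vee(5/\varepsilon)$. Choose $c$ with $E[D^2e^{2ch(D)}]<\infty$, and take $K$ from Theorem V.1. Put
$$k_x=d_x\vee1,\qquad w_x=Ke^{ch(k_x)},\qquad b_x=Kh(k_x)/k_x\le2K,\qquad S=\sum_xd_x .$$
There is a constant $B\ge1$ such that, whp,
$$n/B\le S\le Bn,\qquad\sum_xk_x^2e^{2ch(k_x)}\le BS,\qquad\max_xd_x\le n^{1/4}.$$
We condition on such a degree sequence. Any $j$ prescribed disjoint pairs of half-edges are all present with probability
$$\prod_{i=1}^j(S-2i+1)^{-1}\le(e/S)^j. \tag{9}$$
This holds because the geometric mean of the $j$ largest factors of $(S-1)!!$ is at least that of all factors, which is at least $S/e$.

*Step 1: few cycles.* Let $\ell=\lfloor\varepsilon_0\log n\rfloor$. Let $G^v$ be the union of the self-avoiding paths from $v$ with at most $\ell$ edges.

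Suppose that $G^v$ has more than one cycle. Take a breadth-first tree of $G^v$, two edges outside it, and the tree paths to their endpoints, and then prune leaves. The result is a theta graph, a figure eight, or a dumbbell. In each case it consists of a path on $j\le4\ell+1$ nodes and two further edges, one from each end of the path to a node of the path.

By (9), the expected number of such subgraphs in $G_n$ is at most
$$\sum_{j\le4\ell+1}j^2n^{1/2}(eB)^j\,e/S .$$
This tends to zero for a small constant $\varepsilon_0>0$. So, whp, every $G^v$ has at most one cycle.

*Step 2: weighted subtrees.* For a rooted subtree $U$ of $G_n$, let
$$\operatorname{wt}(U)=\prod_{x\in U}w_xb_x^{\operatorname{ch}(x)},$$
where $\operatorname{ch}(x)$ is the number of children of $x$ in $U$. Put $\theta=c/(eK^2B)$, and let $\Xi=\sum_U\theta^{|U|}\operatorname{wt}(U)$, summed over all rooted subtrees.

Define $y_0=0$ and
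$$y_{i+1}=\frac eS\sum_xd_x\,\theta w_x(1+b_xy_i)^{d_x}.$$
By induction, $y_i\le e\theta KB=c/K$ for all $i$. Summing (9) over all ways of building a rooted tree from half-edges, we get
$$E[\Xi]\le\sup_i\sum_x\theta w_x(1+b_xy_i)^{d_x}=O(n).$$
Hence $\Xi(1+2K\Xi)\le n^3$ whp.

*Step 3: a supersolution.* For induced subgraphs $H$ of $G_n$, define $F_0=0$ and
$$F_{i+1}(H,v)=2\beta w_v\prod_{u\sim v}\bigl(1+b_vF_i(H-v,u)\bigr).$$
Expanding the products gives $F_i(H,v)=\sum_U(2\beta)^{|U|}\operatorname{wt}(U)$. Here $U$ ranges over the nonempty prefix-closed families of self-avoiding paths in $H$ from $v$ with fewer than $i$ edges. Each family is viewed as a rooted tree, in which a path carries the weights of its endpoint.

Let $i\le\ell+1$, so that all paths lie in $G^v$. If $G^v$ is a tree, then $U$ is a rooted subtree of $G_n$. Otherwise, let $z$ be the node of the cycle nearest to $v$, and fix a neighbor $z'$ of $z$ on the cycle. The paths of $U$ that avoid the edge $zz'$ form a rooted subtree $U_1$ of $G_n$. The others, if any, share their initial segment up to $z'$ and then continue in the forest $G^v-z$. They form a subtree $U_2$ rooted at $z'$, and $\operatorname{wt}(U)=b_z\operatorname{wt}(U_1)\operatorname{wt}(U_2)$. The pair $(U_1,U_2)$ determines $U$. Therefore
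$$\sum_U\theta^{|U|}\operatorname{wt}(U)\le\Xi(1+2K\Xi)\le n^3 .$$

Now fix $\beta\le\beta_1$ with $2\beta\le\theta e^{-4/\varepsilon_0}$. Then $F_\ell\le n^3$. Every family counted by $F_{\ell+1}-F_\ell$ has at least $\ell+1$ members. So, for large $n$ and all $(H,v)$,
$$F_{\ell+1}(H,v)-F_\ell(H,v)\le(2\beta/\theta)^{\ell+1}n^3\le n^{-1}\le2\beta\le F_\ell(H,v).$$
Induction on the number of nodes of $H$, using Theorem V.1, now gives
$$M(H,v)\le\beta w_v\prod_{u\sim v}\bigl(1+b_vF_\ell(H-v,u)\bigr)=\tfrac12F_{\ell+1}(H,v)\le F_\ell(H,v)\le n^3 .$$
By Lemma IV.1 and (5), on such a network
$$P(\Theta>n^{5/q})\le n(1+2n^3/\beta)\,n^{-5}\to0. \qquad∎$$

## VI. Survival Analysis

Fix $\beta>0$. Constants may now depend on $\beta$, but not on $k$. We follow the classical strategy of passing the infection between stars [19], [1], [2]. Because monotonicity is not available, we use local events that force infection regardless of the rest of the network, as is done for the SIRS model in [11].

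We begin with two such events. Suppose that $x$ is infected at time $t$.

- *Step.* Let $x'$ be a neighbor of $x$. Suppose that neither node has a mark in $(t,t+1]$ and that this interval contains an arrow as in Lemma IV.2. Then $x'$ is infected at time $t+1$. This event has a constant probability $c_2>0$.
- *Ignition.* Let $x$ be the center of a star with $k$ leaves. Given that $x$ has no mark in $(t,t+1]$, the steps to the leaves are independent. So, for large $k$, at least $c_2k/2$ of them succeed with probability at least $1/6$.

### A. Persistence on Stars

**Lemma VI.1.** *There exist $\kappa,c_3>0$ such that the following holds for large $k$, with $N=\lfloor\kappa h(k)\rfloor\le c_2k/2$. Consider a star with $k$ leaves inside any network, and a set $A$ of $N$ leaves. There is a set of leaves $A'$, determined by $A$ and the marks and arrows of the star in $(t,t+2]$, such that:*

1. *if all of $A$ is infected at time $t$, then all of $A'$ is infected at time $t+2$;*
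2. *$P(|A'|<N)\le e^{-c_3h(k)}$.*

*Proof.* Take $t=0$ and let $x$ be the center. We require $\kappa\le c_2/4$. Since $h(k)\le2k$, this gives $N\le c_2k/2\le k/2$. Put $m=\lceil N/\log k\rceil$. For large $k$ we have $m\le(k/\log(k+2))^{1/\alpha}$, and hence
$$km^{1-\alpha}\ge h(k). \tag{10}$$

Say that $u\in A$ *fires* at time $s\in(1,2]$ if $u$ has no mark in $(0,2]$ and the first arrow from $u$ to $x$ after time $0$ is $(s,y)$ with $y\le c_1$. If $u$ is infected at time $0$, its clock at time $s$ is at least $1$, so this arrow is an attempt. The leaves of $A$ fire independently, and each firing time has density at least $c_4=\beta c_1e^{-2-2\beta}$ on $(1,2]$.

Divide $(1,2]$ into $2m$ equal cells. Except with probability $1/m!$, the center has at most $m$ marks in $(1,2]$. In that case we select the first $m$ cells without a mark of $x$. Call a selected cell *lit* if some leaf fires in its first half. The first halves of any $\lceil m/2\rceil$ cells have total length at least $1/8$. By a union bound, at least $m/2$ cells are lit, except with probability $2^me^{-c_4N/8}$.

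If all of $A$ is infected at time $0$, the center is infected throughout the second half of each lit cell. Let $A'$ be the set of leaves outside $A$ that have no mark in $(1,2]$ and that receive an arrow as in Lemma IV.2, with $w=1/(4m)$, in one of these half-cells. This gives item 1.

Condition on the lit cells, and suppose that there are at least $m/2$ of them. Each leaf outside $A$ then belongs to $A'$ independently, with probability at least
$$e^{-1}\Bigl(1-\exp\bigl\{-\beta c_1\tfrac m2(8m)^{-\alpha}\bigr\}\Bigr)\ge c_5m^{1-\alpha},$$
where $c_5$ does not depend on $\kappa$. By (10), the conditional mean of $|A'|$ is at least $c_5h(k)/2$. This is at least $2N$ if we also require $\kappa\le c_5/4$. The Chernoff bound gives
$$P(|A'|<N)\le\frac1{m!}+2^me^{-c_4N/8}+e^{-N/4}.$$
Finally, $\log m\sim\alpha^{-1}\log k$. So $\log m!\ge N/(4\alpha)$ for large $k$, and $m=o(N)$. This proves item 2. ∎

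**Remark VI.2.** Fix $\beta\le1$ and infect the center of a star with $k$ leaves. By ignition and Lemma VI.1 for the lower bound, and by Lemma V.3 for the upper bound, $\log E[\Theta]$ is of exact order $h(k)$.

A *$(k,\ell)$-chain* is a subgraph consisting of a sequence of disjoint stars with $k$ leaves each, in which consecutive centers are joined by paths of at most $\ell$ edges. The interiors of these paths must be disjoint from each other and from the stars.

**Proposition VI.3.** *There exist $\varepsilon_1,c>0$ and $k_1$ such that the following holds whenever $k\ge k_1$ and $\ell\le\varepsilon_1h(k)$.*

1. *If a connected network contains an infinite $(k,\ell)$-chain, then an infection started at any node survives forever with positive probability.*
2. *If a network contains a $(k,\ell)$-chain of $J$ stars and all nodes are infected initially, then $P(\Theta\ge e^{cJ})\to1$ as $J\to\infty$, uniformly over such networks.*

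*Proof.* Call a star *active* if at least $N$ of its leaves are infected. Divide time into blocks of length $\Lambda=2\lfloor e^{c_3h(k)/2}\rfloor$.

At the start of block $j$, select $N$ leaves of star $i$, choosing infected ones if the star is active. Iterate Lemma VI.1 through the block, retaining $N$ leaves after each application.

Simultaneously, use consecutive periods of length $2\ell+2$ for relay trials toward each adjacent star. A trial starts from a currently retained leaf. It makes steps to the center of star $i$ and along the connecting path. It then waits at the next center, which must have no mark while waiting, and ends with an ignition. Given the past, a trial succeeds with probability at least $e^{-C_1\ell}$, for a constant $C_1$. After the first success, iterate Lemma VI.1 on the new star until the block ends.

Declare $(i,j)$ open if all these applications of the lemma succeed and a relay succeeds toward each adjacent star. Given the past, the probability that $(i,j)$ is closed is at most
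$$3\Lambda e^{-c_3h(k)}+2\bigl(1-e^{-C_1\ell}\bigr)^{\lfloor\Lambda/(2\ell+2)\rfloor}.$$
With $\varepsilon_1=c_3/(4C_1)$, this tends to zero as $k\to\infty$.

If star $i$ is active at the start of the block and $(i,j)$ is open, then star $i$ and its adjacent stars are active at the end. Given the past, the state of $(i,j)$ depends only on the Poisson points of these stars and the paths between them. So Lemma II.1 applies. For item 1, finitely many steps and one ignition activate the first star with positive probability. ∎

### B. Chains in Random Networks

**Lemma VI.4.** *Suppose that (H) fails. For all $\varepsilon_1>0$ and $k_1$, there exist $k\ge k_1$ and $\ell\le\varepsilon_1h(k)$ such that:*

1. *the tree of Theorem III.4 contains an infinite $(k,\ell)$-chain almost surely on the event that it is infinite;*
2. *the network of Theorem III.5 contains whp a $(k,\ell)$-chain of at least $c'n$ stars, for some $c'>0$.*

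*Proof.* Let $\nu$ be the law of the forward degree, that is, the number of further edges at a node reached along an edge. For the tree, $\nu_j=P(D=j)$. For the configuration model, $\nu_j=(j+1)P(D=j+1)/E[D]$. In both cases $\nu$ has mean greater than one and violates (H). Since $\sum_je^{-ch(j)}<\infty$ for every $c>0$, it follows that for every $\varepsilon>0$ there are infinitely many $j$ with $\nu_j\ge e^{-\varepsilon h(j)}$.

Choose $d_0$ with $\sum_{i\le d_0}i\nu_i>1$. Explore a $\nu$-tree from one half-edge, which is generation $0$, continuing only through nodes of forward degree at most $d_0$. This is a supercritical branching process with bounded offspring. Hence there are $\mu>1$ and $c_6>0$ such that, for all large $g$, generation $g$ has at least $\mu^g$ half-edges with probability at least $c_6$.

Take a large $j$ as above, and put
$$k=\lfloor j/2\rfloor,\qquad g=\Bigl\lceil\frac{\log(1/\nu_j)}{\log\mu}\Bigr\rceil,\qquad\ell=g+1 .$$
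For small $\varepsilon$ and large $j$, we have $\ell\le\varepsilon_1h(k)$ and $k\ge k_1\vee(16/c_6)$.

A *search* from a half-edge performs this exploration up to generation $g$ and reveals the endpoints of that generation. It succeeds if one of them has forward degree $j$. The first such node is the new *hub*. We reveal $k$ of its half-edges to obtain its leaves, and call $k$ others *spare*. A search reveals at most $K_1$ edges, where $K_1$ depends on $j$ and $d_0$. In a $\nu$-tree, it succeeds with probability at least $c_6(1-e^{-1})\ge c_6/2$.

For the tree, search from every spare half-edge. The hubs form a branching process with mean at least $kc_6/2>1$, so an infinite chain exists with positive probability. Containing no infinite chain is an inherited property. The zero-one law [20, Prop. 5.6] therefore gives item 1.

For the configuration model, we run a depth-first exploration in the manner of [21], pairing half-edges as they are revealed. Abort a search as soon as it reaches a previously touched node. Keep a stack of hubs, and repeat the following operations.

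- Start a search from an unpaired spare half-edge of the top hub. If the stack is empty, start from an untouched node of positive degree.
- If the search succeeds, push the new hub.
- Pop the top hub as long as it has no unpaired spare half-edge.

At all times, the hubs in the stack, with their leaves and connecting paths, form a $(k,\ell)$-chain.

Suppose that at most $\eta n$ nodes have been touched. A revealed half-edge then leads to an untouched node of degree $i+1$ with probability at least $(i+1)(n_{i+1}-\eta n)/S$. Here $n_{i+1}$ is the number of nodes of degree $i+1$, and $S$ is the number of half-edges. By the law of large numbers, for small $\eta$ the outcome is arbitrarily close in total variation to an untouched node with forward degree law $\nu$. Fix $\eta$ so small that, for degree sequences in a set of probability tending to one, each search succeeds with conditional probability at least $c_6/3$.

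Perform $t=\lfloor\eta n/(2K_1)\rfloor$ searches, which touch at most $\eta n$ nodes. Whp, at least $c_6t/4$ of them succeed. Each search consumes at most two spare half-edges, one at its start and one if it is aborted. So at most $2t/k\le c_6t/8$ hubs are popped. The final stack contains at least $c_6t/8$ hubs, which proves item 2. ∎

*Proof of Theorems III.4(b) and III.5(b).* Apply Lemma VI.4 with the constants $\varepsilon_1$ and $k_1$ of Proposition VI.3, and then apply that proposition. ∎

## VII. Conclusion

We have determined when the SIS model with phase-type transmission and recovery times has a positive epidemic threshold on Galton–Watson trees and configuration models. The answer depends only on the degree tail and on the order at which the transmission density vanishes at zero. When that order is positive, a threshold exists on a class of networks with stretched exponential degrees where the Markovian model has none and spectral conditions fail. On power-law networks, no phase-type distribution restores a threshold.

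Several questions remain open. Assumption III.2 excludes unbounded transmission hazards, such as those of non-exponential Weibull distributions, as well as heavy-tailed recovery times. For log-normal transmission, we have proved only a sufficient condition. We have also not located the threshold or shown that survival is monotone in $\beta$.
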